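# How Many Rounds Does Coupled Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled training (Shi, Hagrass and Klusowski, 2026) learns a deployable student and a privileged teacher by refitting each to the other's predictions. With $n$ labeled and $m$ unlabeled examples, this alternation can take order $m/(n\varepsilon)$ rounds to reach accuracy $\varepsilon$. We ask how few refits of the teacher can suffice, and show that the worst-case answer is set by the student class. If the student is $s$-Hölder in $d$ variables, the optimal deterministic number of teacher fits, over all convex teacher classes, has exact order
$$\big(m/(n\varepsilon)\big)^{d/(2s+2d)}.$$
This is polynomially fewer than Nesterov acceleration guarantees. The optimal method keeps the original updates and changes only the pseudo-responses shown to the teacher. The lower bound allows arbitrary targets and sample weights, and holds for bounded teacher classes that contain the student class. When the teacher's labeled loss has weight at least $m/n$, it extends up to logarithms to randomized methods with one weight for labeled and one for unlabeled examples.

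## 1. Introduction

A model that will be deployed on features $X$ can be trained with help from privileged features $W$. Two-Stage pseudo-labeling fits a teacher on $Z=(X,W)$ once and passes its predictions to a student. Shi, Hagrass and Klusowski (2026), henceforth SHK, make the exchange two-way in order to limit negative transfer. The teacher, usually the larger model, must then be trained repeatedly. We determine how often.

**Problem Formulation.** The sample has labeled points $(Z_i,Y_i)$, $i\le n$, and $m=N-n$ unlabeled points $Z_j$. Put $\kappa=m/n\ge1$. We identify a function with its vector of sample values, and write $\|\cdot\|_n$ and $\|\cdot\|_m$ for the root mean square over the labeled and unlabeled points.

The student class $\mathcal F\subseteq[-1,1]^N$ consists of functions of $x$, and the teacher class $\mathcal G\subseteq\mathbb R^N$ of functions of $z$. Both are nonempty, closed and convex. For $\lambda>0$, the penalized objective of SHK, multiplied by $N/n$, is
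$$\Phi(f,g)=\|Y-f\|_n^2+\kappa\|f-g\|_m^2+\lambda\|Y-g\|_n^2 .$$
The *gap* of a pair is $\Phi(f,g)-\min\Phi$. A pair with gap at most $\varepsilon$ is called *$\varepsilon$-optimal*, and so is its student. The scaling is the one relevant to prediction: for such a pair, the optimization term in SHK's risk bound (their Theorem 2.7) is at most $2\varepsilon$.

A *teacher fit* takes targets $v_i$ and positive weights $w_i$, and returns
$$\operatorname*{argmin}_{g\in\mathcal G}\ \sum_{i\le N}w_i\,(v_i-g(Z_i))^2 .$$
A *procedure* knows the sample, $\lambda$ and $\mathcal F$. It accesses $\mathcal G$ only through adaptively chosen teacher fits, and it outputs a student.

**Plain Alternation.** A *round from* $v\in\mathbb R^m$ computes
$$g^+=\operatorname*{argmin}_{g\in\mathcal G}\ \kappa\|v-g\|_m^2+\lambda\|Y-g\|_n^2,\qquad f^+=\operatorname*{argmin}_{f\in\mathcal F}\ \Phi(f,g^+).$$
SHK start each round from the current student. When $\kappa$ is large, each model stays close to the other and progress can be slow.

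**Our Contributions.**

- **A Faster Algorithm.** If the student class has metric entropy $O(\varrho^{-\alpha})$ at radius $\varrho$, with $\alpha\neq2$, then $O((\kappa/\varepsilon)^{\alpha/(2\alpha+2)})$ rounds suffice for every convex teacher class and every $\lambda$.
- **Matching Lower Bounds.** The exponent is optimal. For every Hölder class, our upper and lower bounds agree up to a constant factor.
- **Robustness.** We give versions of the lower bound for i.i.d. samples and for randomized procedures.

| Method | Rounds for an $s$-Hölder student on $[0,1]^d$ | Case $s=d=1$ |
|---|---|---|
| Plain alternation | $\Theta(\kappa/\varepsilon)$ | $\kappa/\varepsilon$ |
| Accelerated alternation (known) | $O((\kappa/\varepsilon)^{1/2})$ | $(\kappa/\varepsilon)^{1/2}$ |
| Optimal (this paper) | $\Theta((\kappa/\varepsilon)^{d/(2s+2d)})$ | $(\kappa/\varepsilon)^{1/4}$ |

### 1.1. Guided Coupled Training

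A round that fails to reduce $\Phi$ is still informative, because it exposes a halfspace that contains the optimal student with a margin. We record these halfspaces in a log-concave distribution and move the next pseudo-responses toward its mean.

A *guide* is a family of log-concave densities $(Q_\sigma)_{\sigma>0}$ on $\mathbb R^m$, together with a function $H$ such that
$$\mathrm{KL}\big(\mathsf N(f,\sigma^2I)\,\|\,Q_\sigma\big)\le H(\sigma)\qquad\text{for all }f\in\mathcal F.$$

**Guided Coupled Training Algorithm.** A *stage* with parameters $\Delta>0$ and $k\in\mathbb N$ takes a pair $(f,g)$ and sets $\sigma=\sqrt{k\Delta/(8\kappa)}$ and $Q=Q_\sigma$. It then repeats the following steps $\lceil 2k+6H(\sigma)\rceil$ times.

1. **Propose.** Let $z$ be the mean of $Q$. Run a round from $v=(1-1/k)f+z/k$, obtaining $(f^+,g^+)$.
2. **Accept or reject.** If $\Phi(f^+,g^+)\le\Phi(f,g)-\Delta/(2k)$, replace $(f,g)$ by $(f^+,g^+)$. Otherwise keep $(f,g)$, set $e=(v-f^+)/\|v-f^+\|_m$, and update
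$$Q(y)\ \leftarrow\ \text{const}\cdot Q(y)\exp\big\{-\big(1+\langle e,y-z\rangle_m/\sigma\big)_+\big\}.$$
Skip this update if $v=f^+$.

The algorithm runs one round from an arbitrary student. It then runs stages $j=1,2,\dots$ with $\Delta_j=4\kappa2^{-j}$ and $k_j=\lceil2^{j\beta}\rceil$, and stops after the first stage with $\Delta_j\le\varepsilon$. The exponent $\beta$ is specified in Theorem 2.4.

### 1.2. Related Work

**Learning Using Privileged Information.** The setting goes back to Vapnik and Vashist (2009), and the agreement penalty to Sindhwani et al. (2005). Xia and Wainwright (2024) and Yamamoto and Wainwright (2026) analyze the statistical error of student–teacher estimators. SHK state convergence of the exact alternation without a rate, and prove an $O(\log k/k)$ rate for a greedy variant.

**Alternating Minimization.** A round is a proximal gradient step, and Lemma A.1 is the usual inequality for such steps (Csiszár and Tusnády, 1984; Beck and Teboulle, 2009). It gives $O(\kappa/\varepsilon)$ rounds (Beck, 2015), or $O(\sqrt{\kappa/\varepsilon})$ with acceleration (Chambolle and Pock, 2015). Woodworth and Srebro (2016) prove lower bounds for proximal oracles when all components of the objective are hidden. Here one class is known, is a standard function class, and lies inside the other.

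**Cutting Planes and Small Feasible Sets.** Our algorithm joins the center-of-gravity method, in a Bayesian form close to Gilad-Bachrach et al. (2004), to the linear-coupling view of acceleration (Allen-Zhu and Orecchia, 2017). The guides draw on Gaussian process information bounds (Seeger et al., 2008) and on the link between the Wills functional and entropy (Mourtada, 2023).

Guzmán (2015) asked whether acceleration can be beaten on $\ell_p$ balls. We recall that 2026 preprints by Martínez-Rubio, Guzmán and coauthors answer this up to logarithms, although we have not checked their statements. We claim no priority for the principle that small feasible sets allow faster rates. Our contribution is the exact order for nonparametric classes, including lower bounds against regression oracles, which are stronger than gradient oracles.

**Oracle Lower Bounds.** Our deterministic adversary extends the sign-fixing argument of Nemirovski and Yudin (1983); see also Guzmán and Nemirovski (2015). The added device is a hidden split of the examples sharing a value of $X$, which stops a global fit from exposing all the signs at once. The randomized bound adapts rank testing (Sun et al., 2019) and the reduction strategy of Braverman et al. (2020).

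### 1.3. Notation

Distances, Lebesgue measure and Gaussians on $\mathbb R^m$ refer to the inner product $\langle\cdot,\cdot\rangle_m$. We write $\mathcal N(\varrho)$ for the covering number of $\mathcal F$ in $\|\cdot\|_m$, with centers in $\mathcal F$. We put $u(g)=\langle Y,g\rangle_n$.

For $s>0$, let $r=\lceil s\rceil$. The Hölder ball $\mathcal H^s$ consists of the functions on $[0,1]^d$ whose partial derivatives of order below $r$ are bounded by $1$, and whose derivatives of order $r-1$ are $(s-r+1)$-Hölder with constant $1$. In statements about $\mathcal H^s$, the positive constants $c,C$ depend only on $(s,d)$, and
$$k_\star=(\kappa/\varepsilon)^{d/(2s+2d)}.$$

## 2. Upper Bounds

We first record the cost of the original method.

**Theorem 2.1 (Plain Alternation).** *After $k$ rounds of plain alternation, the gap is at most $4\kappa/k$. Conversely, let $\mathcal F=\mathcal H^s$, let $n$ be even, and let $\varepsilon\le\min\{1,\lambda\}/32$. For some sample and some $\mathcal G$ with $\mathcal F\subseteq\mathcal G\subseteq[-1,1]^N$, plain alternation from $f=0$ needs more than $\kappa/(12\varepsilon)$ rounds to find an $\varepsilon$-optimal student.*

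### 2.1. Main Round Bound

**Assumption 2.2.** For some $\alpha,B>0$, the class $\mathcal F$ has a guide with $H(\sigma)=B\big(1+\sigma^{-2\alpha/(\alpha+2)}\big)$.

**Lemma 2.3 (Existence of Guides).** *Assumption 2.2 holds in each of the following cases.*

*(i) $\mathcal F=\mathcal H^s$ on any sample, with $\alpha=d/s$ and $B=B(s,d)$.*

*(ii) $\log\mathcal N(\varrho)\le A\varrho^{-\alpha}$ for all $\varrho>0$, with $\alpha\ne2$ and $B=B(A,\alpha)$.*

A general class with entropy exponent $2$ satisfies (ii) for every $\alpha>2$.

**Theorem 2.4 (Round Bound).** *Suppose Assumption 2.2 holds, and set $\beta=\alpha/(2\alpha+2)$. For every $\mathcal G$, every $\lambda>0$ and every $0<\varepsilon\le\kappa$, Guided Coupled Training returns an $\varepsilon$-optimal pair within*
$$C(B,\alpha)\,(\kappa/\varepsilon)^{\alpha/(2\alpha+2)}$$
*rounds.*

**Remark 2.5 (Interpretation).** The exponent comes from the balance $k\asymp\log\mathcal N(k\sqrt{\varepsilon/\kappa})$. The entropy of the teacher class plays no role.

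**Remark 2.6 (Cost of a Round).** Each round makes one fit in each class. The only extra work is computing the mean of $Q$. For Hölder classes the guide is Gaussian, so after $t$ rejections this is a $t$-dimensional log-concave integral.

## 3. Lower Bounds

The lower bound applies to any student class that contains a suitable hypercube.

**Definition 3.1 (Cube).** A *$(k,h,R)$-cube* consists of $k$ disjoint finite sets $\{x_{jl}\}_l$, called *cells*, and affine functionals
$$\Lambda_j(f)=\sum_l\omega_{jl}f(x_{jl})-o_j,\qquad \sum_l|\omega_{jl}|\le1/h,$$
with two properties. First, $|\Lambda_j|\le R$ on $\mathcal F$. Second, for each $\chi\in\{\pm1\}^k$, some $f_\chi\in\mathcal F$ has $\Lambda_j(f_\chi)=\chi_j$ for all $j$. The points $x_{jl}$ are called *sites*.

**Theorem 3.2 (Cube Lower Bound).** *Let $\mathcal F$ have a $(k,h,R)$-cube. Suppose the $Z_i$ are distinct, $Y_i\in\{\pm1\}$, and $u(f)\le1/2$ on $\mathcal F$. Suppose each site is the $X$-value of at least $2M$ unlabeled points, for an integer $M\ge4k^2/h$. Put*
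$$\zeta=\max_\chi\|Y-f_\chi\|_n^2-\min_{f\in\mathcal F}\|Y-f\|_n^2 .$$
*For every deterministic procedure making fewer than $k$ teacher fits, there is a closed convex $\mathcal G$, with $\mathcal F\subseteq\mathcal G\subseteq[-1,1]^N$, on which its output $\hat f$ satisfies*
$$\min_{g\in\mathcal G}\Phi(\hat f,g)-\min\Phi\ \ge\ \Big(\frac{64R^2}{\lambda}+\frac{8kn}{Mh^2}\Big)^{-1}-\zeta .\tag{1}$$

Combining this with Theorem 2.4 gives our main result.

**Theorem 3.3 (Optimal Number of Teacher Fits).** *Let $\mathcal F=\mathcal H^s$, let $\varepsilon\le c\min\{1,\lambda\}$, and let $n\ge Ck_\star/\varepsilon$ be even.*

*(i) For every sample and every $\mathcal G$, $Ck_\star$ rounds suffice to find an $\varepsilon$-optimal pair.*

*(ii) There is a sample on which every deterministic procedure needs at least $ck_\star$ teacher fits to find an $\varepsilon$-optimal student, for some $\mathcal G$ with $\mathcal F\subseteq\mathcal G\subseteq[-1,1]^N$.*

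*(iii) If also $\varepsilon\ge C\kappa^{-s/d}$, there is a distribution of $(X,W,Y)$ whose i.i.d. samples have property (ii) with probability at least $0.9$.*

*For the class of nondecreasing functions $[0,1]\to[-1,1]$, statement (i) holds with $k_\star=(\kappa/\varepsilon)^{1/4}$, and so does (ii) when $\lambda\ge\kappa$.*

**Remark 3.4 (Effect of $\lambda$).** If $\mathcal F\subseteq\mathcal G$ and $|Y_i|\le1$, the labeled-only least-squares fit $f_0$ gives a pair $(f_0,f_0)$ with gap at most $4\lambda$. Accuracy $4\lambda$ therefore needs no teacher fit at all. For Hölder students and $\lambda\le1$, accuracy $c\lambda$ already has the full polynomial cost.

### 3.1. Randomized Procedures

Call a fit *two-weight* if it gives one weight to all labeled points and one to all unlabeled points. Plain alternation and Guided Coupled Training use only such fits.

**Theorem 3.5 (Randomized Lower Bound).** *Let $\mathcal F=\mathcal H^s$, $\lambda\ge\kappa$ and $C\le k_\star\le m$, with $n$ even. There is a sample with the following property. If a randomized procedure makes at most $T$ two-weight fits, and returns an $\varepsilon$-optimal student with probability at least $2/3$ for every closed convex $\mathcal G\supseteq\mathcal F$, then*
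$$T\ge c\,k_\star/\log^{3/2}k_\star .$$

## 4. Conclusion

In the worst case, the two-way exchange in coupled training needs a number of teacher fits that grows polynomially with the ratio of unlabeled to labeled data. The degree is fixed by the smoothness of the student and is always below $1/2$. Learning from rejected rounds attains it.

**Limitations.** We count fits rather than running time, and report no experiments. The lower bounds concern minimizing the coupled objective over a worst-case teacher class, which may depend on the sample. They do not exclude cheaper estimators with the same prediction risk. Whether randomization helps when $\lambda\ll\kappa$, or when arbitrary weights are allowed, remains open.

## A. Proofs

Throughout, $(f^*,g^*)$ is a fixed minimizer of $\Phi$. Every sample we construct has distinct values of $W$. We say the labels are *balanced at $x_0$* if all labeled points have $X=x_0$, half with $Y=1$ and half with $Y=-1$. In that case $u(f)=0$ and $\|Y-f\|_n^2=1+f(x_0)^2$ for $f\in\mathcal F$.

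**Lemma A.1.** *A round from any $v\in\mathbb R^m$ satisfies, for all $(f,g)\in\mathcal F\times\mathcal G$,*
$$\Phi(f^+,g^+)\le\Phi(f,g)+\kappa\|v-f\|_m^2-\kappa\|f^+-f\|_m^2 .$$

*Proof.* Put $p=g-g^+$. First-order optimality of $f^+$ and of $g^+$ gives
$$\Phi(f^+,g^+)+\kappa\|f^+-f\|_m^2\le\Phi(f,g^+),$$
$$\lambda\|Y-g^+\|_n^2\le\lambda\|Y-g\|_n^2-2\kappa\langle v-g^+,p\rangle_m .$$
Also $\|f-g^+\|_m^2=\|f-g\|_m^2+2\langle f-g^+,p\rangle_m-\|p\|_m^2$. Hence
$$\Phi(f,g^+)\le\Phi(f,g)+\kappa\big(2\langle f-v,p\rangle_m-\|p\|_m^2\big)\le\Phi(f,g)+\kappa\|v-f\|_m^2.\qquad\square$$

### A.1. Proof of Theorem 2.1

The gaps of plain alternation are nonincreasing. By Lemma A.1 with comparator $(f^*,g^*)$, their sum telescopes to at most $4\kappa$. This proves the upper bound.

For the lower bound, balance the labels at $x_0=0$ and put all unlabeled points at $x_1=(1,0,\dots,0)$. Write $\bar g$ for the unlabeled mean of $g$, set $b=\sqrt{8\varepsilon/\lambda}\le1/2$, and let
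$$\mathcal G=\{g\in[-1,1]^N:\ b(1-\bar g)\le1-u(g)\}\supseteq\mathcal F .$$
For each $a\in[0,1]$, the class $\mathcal H^s$ contains a linear function with $f(x_0)=0$ and $f(x_1)=a$. Taking $a=1$, with $g=1$ on unlabeled points and $g=Y$ on labeled points, shows $\min\Phi=1$.

Given such a student, the teacher's objective is at least $\kappa(a-\bar g)^2+8\varepsilon(1-\bar g)^2$. Equality holds for the $g$ that is constant on unlabeled points and equals $(1-b(1-\bar g))Y$ on labeled points. So the optimal teacher has
$$1-\bar g=\frac{1-a}{1+8\varepsilon/\kappa},$$
and its objective is at least $4\varepsilon(1-a)^2$. The next student has $f(x_0)=0$ and $f(x_1)=\bar g$.

After $k$ rounds, every pair containing the current student therefore has gap at least $4\varepsilon e^{-16k\varepsilon/\kappa}$. This exceeds $\varepsilon$ when $k\le\kappa/(12\varepsilon)$. $\square$

### A.2. Proof of Lemma 2.3

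**Part (i).** Let $E_j\subseteq\mathbb R^m$ consist of the restrictions of functions that are polynomials of degree below $r$ on each dyadic cube of side $2^{-j}$, and let $E_{-1}=\{0\}$. These spaces are nested and $\dim E_j\le C2^{jd}$. Taylor's theorem gives $\operatorname{dist}(f,E_j)\le C2^{-js}$ for $f\in\mathcal H^s$.

Put $\tau_j=2^{-j(s+d/2)}$, and let $J\ge0$ be the least index with $\tau_J\le\sigma$. Let $Q_\sigma$ be the centered Gaussian with variance $\sigma^2+\tau_j^2$ on $E_j\ominus E_{j-1}$ for $0\le j\le J$, and variance $\sigma^2$ on $E_J^\perp$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}\le C\sum_{j=0}^J\Big(2^{jd}\log\big(1+\tau_j^2/\sigma^2\big)+\frac{2^{-2js}}{\tau_j^2}\Big)+C\frac{2^{-2Js}}{\sigma^2}\le C\sum_{j=0}^J2^{jd}(1+J-j).$$
The last sum is at most $C2^{Jd}\le C(1+\sigma^{-2d/(2s+d)})$, as required.

**Part (ii).** For compact convex $T\subset\mathbb R^m$ and a standard Gaussian vector $\xi$, define
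$$\mathsf W(T)=(2\pi\sigma^2)^{-m/2}\int e^{-\operatorname{dist}(y,T)^2/(2\sigma^2)}\,dy,\qquad \mathsf w(T)=\mathbb E\sup_{t\in T}\langle t,\xi\rangle_m .$$
The inequality of McMullen (1991) and Vitale (1996) states that $\log\mathsf W(T)\le\mathsf w(T)/\sigma$.

The density $Q^T$ proportional to the integrand is log-concave. Since $\mathbb E\operatorname{dist}(f+\sigma\xi,T)^2\le\operatorname{dist}(f,T)^2+m\sigma^2$,
$$\mathrm{KL}\big(\mathsf N(f,\sigma^2I)\,\|\,Q^T\big)\le\log\mathsf W(T)+\frac{\operatorname{dist}(f,T)^2}{2\sigma^2}.\tag{2}$$
Set $L=\sigma^{-2\alpha/(\alpha+2)}$ and $\varrho=\sigma\sqrt L$, so that $\varrho^{-\alpha}=L$ and $\varrho^{1-\alpha/2}=\sigma L$. Below, $C$ depends on $(A,\alpha)$, and $\mathcal F$ is restricted to the unlabeled points.

If $\alpha<2$, take $T=\mathcal F$. It is a union of at most $e^{AL}$ convex pieces, its intersections with balls of radius $\varrho$. By Dudley's entropy integral, each piece has
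$$\mathsf w\le C\int_0^{2\varrho}t^{-\alpha/2}\,dt\le C\sigma L.$$
Since $\mathsf W$ is subadditive over unions, $\log\mathsf W(T)\le CL$.

If $\alpha>2$, let $T$ be the convex hull of a $\varrho$-net with at most $e^{AL}$ points. Dudley's integral, applied to the net, gives
$$\mathsf w(T)\le C\varrho\sqrt L+C\int_\varrho^\infty t^{-\alpha/2}\,dt\le C\sigma L .$$
The last term of (2) is at most $L/2$.

In both cases (2) is at most $CL$. $\square$

### A.3. Proof of Theorem 2.4

We show that a stage entered with gap at most $2\Delta$ ends with gap at most $\Delta$. Suppose instead that the gap stays above $\Delta$ throughout the stage. Then fewer than $2k$ rounds are accepted.

**Step 1. A rejected round gives a cut with a margin.** Apply Lemma A.1 with the comparator $(1-1/k)(f,g)+(f^*,g^*)/k$. The vector $v$ minus the comparator's student equals $(z-f^*)/k$. With $p=v-f^+$, convexity of $\Phi$ gives
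$$\Phi(f^+,g^+)\le\Phi(f,g)-\frac\Delta k+\kappa\Big(\frac2k\langle p,z-f^*\rangle_m-\|p\|_m^2\Big).$$
If the round is rejected, it follows that
$$2\langle p,z-f^*\rangle_m>k\|p\|_m^2+\frac{\Delta}{2\kappa}\ge4\sigma\|p\|_m .$$
Hence $p\ne0$ and $\langle e,z-f^*\rangle_m\ge2\sigma$.

**Step 2. Few rounds are rejected.** Suppose there are $T$ rejections, and let $\ell_t(y)=(1+\langle e_t,y-z_t\rangle_m/\sigma)_+$ be the function used at the $t$-th. These functions are convex, so $Q$ remains log-concave.

A log-concave distribution gives mass at least $\exp(-1)$ to every halfspace containing its mean (Grünbaum's inequality; see Lovász and Vempala, 2007). We have $\ell_t\ge1$ on such a halfspace. So each update multiplies the unnormalized mass by at most $1-\exp(-1)+\exp(-2)<\exp(-0.26)$.

Let $P=\mathsf N(f^*,\sigma^2I)$. By Step 1, $\mathbb E_P\ell_t\le\mathbb E(\xi-1)_+<0.09$, where $\xi$ is standard normal. Jensen's inequality now gives
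$$0.26\,T\le-\log\int \exp\Big(-\sum_t\ell_t\Big)dQ_\sigma\le\mathrm{KL}(P\|Q_\sigma)+\sum_t\mathbb E_P\ell_t\le H(\sigma)+0.09\,T .$$
Thus $T\le6H(\sigma)$. The stage then has fewer than $2k+6H(\sigma)$ rounds, a contradiction.

**Step 3. Summing over stages.** By Lemma A.1, the first round leaves gap at most $4\kappa=2\Delta_1$. So stage $j$ ends with gap at most $\Delta_j$.

In stage $j$ we have $\sigma^2=k_j2^{-j}/2\ge2^{-j(1-\beta)}/2$. Since $(1-\beta)\alpha/(\alpha+2)=\beta$, this gives $H(\sigma)\le3B2^{j\beta}$. Stage $j$ therefore has $O(2^{j\beta})$ rounds. The last stage has $2^j\le8\kappa/\varepsilon$, and summing the geometric series completes the proof. $\square$

### A.4. Proof of Theorem 3.2

We use a rounding argument of Beck and Fiala (1981).

**Lemma A.2.** *Given $t$ functions from a set of $2M$ points to $[-1,1]$, the set can be split into equal halves so that each function's mean on either half is within $t/M$ of its overall mean.*

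*Proof.* Pair the points, and let $D_{ai}\in[-2,2]$ be the difference of function $a$ across pair $i$. A vertex of the polytope $\{y\in[-1,1]^M:Dy=0\}$ has at most $t$ coordinates in $(-1,1)$. Round these to a nearest sign, and divide each pair according to its sign. Each function's sums over the two halves then differ by at most $2t$. $\square$

Designate $2M$ unlabeled points at each site. Extend $\Lambda_j$ to all of $\mathbb R^N$ by replacing $f(x_{jl})$ with the mean over those points. Put $\xi=k/(Mh)$.

We may assume the procedure makes exactly $k-1$ fits. For $t<k$, let $y_t$ be the target of fit $t$, clipped coordinatewise to $[-1,1]$. Let $y_k=\hat f$.

**Step 1. The adversary.** On seeing $y_t$, choose an unused cell maximizing $|\Lambda_j(y_t)|$ and relabel it as cell $t$. Choose the sign $\chi_t$ so that $\chi_t\Lambda_t(y_t)=-|\Lambda_t(y_t)|$.

Split the designated points at each site of this cell by applying Lemma A.2 to $y_1,\dots,y_t$. Let $\Lambda_t'$ and $\Lambda_t''$ be $\Lambda_t$ computed from the first and second halves. Both agree with $\Lambda_t$ on $\mathcal F$, and
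$$|\Lambda_j'(y_t)-\Lambda_j(y_t)|\le\xi,\qquad|\Lambda_j''(y_t)-\Lambda_j(y_t)|\le\xi\qquad(t\le j).\tag{3}$$
Define
$$\phi_t=\chi_t\Lambda_t'+\sum_{j<t}\chi_j(\Lambda_j'-\Lambda_j'')+2t\xi,$$
$$\mathcal G_t=\big\{g\in[-1,1]^N:\ 1-\phi_i(g)\le2(R+1)(1-u(g))\ \text{ for all }i\le t\big\}.$$
Answer fit $t$ with its unique minimizer $a_t$ over $\mathcal G_t$. The final class is $\mathcal G=\mathcal G_k$. It contains $\mathcal F$, because $\phi_i\ge-R$ and $u\le1/2$ on $\mathcal F$.

**Step 2. The answers are correct for $\mathcal G$.** Since $\mathcal G\subseteq\mathcal G_t$, it suffices to show $a_t\in\mathcal G$.

The first $t$ constraints involve only the labeled points, the cells before $t$, and the first halves in cell $t$. Every other coordinate is constrained only by the box, so $a_t=y_t$ there. For $i>t$, the difference
$$\phi_i-\phi_t=\chi_i\Lambda_i'-\chi_t\Lambda_t''+\sum_{t<j<i}\chi_j(\Lambda_j'-\Lambda_j'')+2(i-t)\xi$$
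involves only these other coordinates. It contains $2(i-t)$ primed functionals, so (3) gives
$$(\phi_i-\phi_t)(a_t)=(\phi_i-\phi_t)(y_t)\ge\chi_i\Lambda_i(y_t)+|\Lambda_t(y_t)|\ge0 .$$
The last inequality holds because cell $i$ was unused at time $t$. As $a_t$ satisfies constraint $t$, it also satisfies constraint $i$.

**Step 3. The output is suboptimal.** The vector equal to $f_\chi$ on unlabeled points and to $Y$ on labeled points has $u=1$ and all $\phi_i\ge1$. It lies in $\mathcal G$, so $\min\Phi\le\|Y-f_\chi\|_n^2$.

On the other hand, $\phi_k(\hat f)\le2k\xi\le1/2$. The linear part of $\phi_k$ is a sum of fewer than $2k$ functionals with disjoint supports. Each has squared norm at most $m/(Mh^2)$ with respect to $\|\cdot\|_m$. Also $1-u(g)\le\|Y-g\|_n$ and $R\ge1$. Thus every $g\in\mathcal G$ satisfies
$$\tfrac12\le1-\phi_k(\hat f)\le4R\,\|Y-g\|_n+\sqrt{\frac{2km}{Mh^2}}\ \|\hat f-g\|_m .$$
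By Cauchy–Schwarz,
$$\tfrac14\le\Big(\frac{16R^2}{\lambda}+\frac{2kn}{Mh^2}\Big)\Big(\lambda\|Y-g\|_n^2+\kappa\|\hat f-g\|_m^2\Big).$$
Together with $\|Y-\hat f\|_n^2\ge\|Y-f_\chi\|_n^2-\zeta$, this proves (1). $\square$

### A.5. Proof of Theorem 3.3

Part (i) follows from Lemma 2.3(i) and Theorem 2.4.

**A cube in $\mathcal H^s$.** There is $c_0=c_0(s,d)\in(0,1]$ such that, for $\delta\le1$, any values bounded by $c_0\delta^s$ on a $\delta$-separated set extend to a member of $\mathcal H^s$. The extension is a sum of rescaled smooth bumps with disjoint supports.

Take a grid of spacing $\delta\asymp k^{-1/d}$ that contains $k$ disjoint runs $x_{j0},\dots,x_{jr}$ of consecutive points along the first axis, and one further point $x_0$. Put
$$\Lambda_j(f)=\frac1{c_0\delta^s}\sum_{l=0}^r(-1)^l\binom rl f(x_{jl}).$$
An $r$-th difference of $f\in\mathcal H^s$ is at most $\delta^s$ in absolute value, so $|\Lambda_j|\le1/c_0$. Let $f_\chi$ equal $\chi_jc_0\delta^s$ at $x_{j0}$ and vanish at the other grid points. This is a cube with $R=1/c_0$ and $h=2^{-r}c_0\delta^s\asymp k^{-s/d}$. It has $q=k(r+1)$ sites.

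**Choice of parameters.** Take $k=\lfloor c_1k_\star\rfloor$ and $M=\lfloor m/(4q)\rfloor$. Recall that $\kappa/\varepsilon=k_\star^{2+2s/d}$. The hypothesis on $n$ gives $m\ge Ck_\star^{3+2s/d}$, so $M\ge4k^2/h$ when $C$ is large. Moreover,
$$\frac{8kn}{Mh^2}=O\Big(\frac{k^{2+2s/d}}{\kappa}\Big)\le\frac1{12\varepsilon}$$
when $c_1$ is small. Now choose $c$ so small that $c_1k_\star\ge2$ and $64R^2/\lambda\le1/(12\varepsilon)$. The right side of (1) is then at least $6\varepsilon-\zeta$.

**Part (ii).** Spread the unlabeled points as evenly as possible over the sites, and balance the labels at $x_0$. Then $\zeta=0$. Theorem 3.2 shows that at least $k\ge c_1k_\star/2$ fits are needed.

**Part (iii).** Let $X$ be uniform on the sites, let $W$ be an independent standard normal, and let $Y=\operatorname{sign}W$. By Chebyshev's inequality and a union bound, every site receives at least $2M$ unlabeled points with probability at least $1-4q^2/m\ge0.95$.

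Let $\bar Y$ be the projection of the labels onto the functions of $X$, with respect to $\|\cdot\|_n$. Then $\mathbb E\|\bar Y\|_n^2\le q/n$, so $\|\bar Y\|_n^2\le\varepsilon$ with probability at least $0.95$. On this event $u(f)\le\sqrt\varepsilon\le1/2$ for $f\in\mathcal F$, and
$$\zeta\le\max_\chi\|\bar Y-f_\chi\|_n^2\le2\varepsilon+2\delta^{2s}.$$
Finally, $\delta^{2s}=O((\varepsilon/\kappa)^{s/(s+d)})\le\varepsilon$ when $\varepsilon\ge C\kappa^{-s/d}$ with $C$ large. So $\zeta\le4\varepsilon$, and Theorem 3.2 applies as before.

**Monotone students.** This class has $\log\mathcal N(\varrho)\le C/\varrho$ on every sample (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence (i) follows from Lemma 2.3(ii) and Theorem 2.4 with $\alpha=1$.

For (ii), let $\Lambda_j(f)=2kf(j/k)-(2j-1)$. Choose $f_\chi$ with $f_\chi(0)=0$ and $f_\chi(j/k)=(2j-1+\chi_j)/(2k)$. This is a $(k,1/(2k),4k)$-cube.

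Balance the labels at $0$, spread the unlabeled points over the sites, and take $M=\lfloor m/(2k)\rfloor$ with $k=\lfloor c_1k_\star\rfloor$. As before, $M\ge4k^2/h$ and $\zeta=0$. For $\lambda\ge\kappa$, the right side of (1) is at least a constant times $\kappa/k^4$. This exceeds $\varepsilon$ when $c_1$ is small. $\square$

### A.6. Proof of Theorem 3.5

**Lemma A.3.** *Let $P$ be a uniformly random orthogonal projection on $\mathbb R^{2k}$, of rank $k$ or of rank $k+1$. A test that makes at most $k/100$ adaptive products with $P$ has acceptance probabilities differing by at most $0.1$ between the two cases.*

*Proof.* The span $S$ of earlier queries and answers is $P$-invariant, and $P$ is known on it. So we may assume each query $v$ is a unit vector in $S^\perp$.

Let $p$ be the rank. After $i$ queries, almost surely $\dim S=2i$ and $P$ has rank $i$ on $S$. By invariance under rotations fixing $S$, the restriction of $P$ to $S^\perp$ is conditionally uniform of rank $p-i$. The next answer is therefore $bv+\sqrt{b(1-b)}\,w$, where $w$ is a uniform unit vector orthogonal to $S$ and $v$, and independently
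$$b\sim\mathrm{Beta}\Big(\frac{p-i}2,\frac{2k-p-i}2\Big).$$
Put $a=(k-i)/2$. The divergence of $\mathrm{Beta}(a,a)$ from $\mathrm{Beta}(a+\frac12,a-\frac12)$ is
$$\log\frac{\Gamma(a+\frac12)\Gamma(a-\frac12)}{\Gamma(a)^2}\le\log\frac{a}{a-\frac12}\le\frac1{k-i-1},$$
where we used $\Gamma(a+\frac12)^2\le a\Gamma(a)^2$. By the chain rule, the divergence between the two transcripts is at most $1/99$. Pinsker's inequality finishes the proof. $\square$

**Step 1. The sample.** Let $k=\lfloor c_1k_\star/\sqrt{\log k_\star}\rfloor$ and $M=\lfloor m/(2k)\rfloor$. Take $\delta$-separated points $x_0,\dots,x_k$ with $\delta\asymp k^{-1/d}$, and put $h=c_0\delta^s$. Place two groups of $M$ unlabeled points at each of $x_1,\dots,x_k$, and any remaining unlabeled points at $x_0$. Balance the labels at $x_0$.

Let $V\subseteq\mathbb R^m$ be the span of the $2k$ group indicators, and let $\pi$ be the orthogonal projection onto $V$. Let $V_0\subset V$ be the $k$-dimensional subspace of functions of $x$. Then $\pi\mathcal F\subseteq V_0$. Conversely, every $y\in V_0$ with $\|y\|_\infty\le h$ equals $\pi f$ for some $f\in\mathcal F$ with $f(x_0)=0$.

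Set $\theta=c_2h/(k\sqrt{\log k})\le1$, with $c_2$ fixed in Step 3. If $c_1$ is then chosen small enough, $20\varepsilon\le\kappa\theta^2$.

**Step 2. The teachers.** For an orthogonal projection $P$ on $V$ and a vector $b$ in its range with $\|b\|_m=\theta$, define
$$\mathcal G(P,b)=\{g:\ \|P\pi g-b\|_m\le2(1-u(g))\}.$$
This class is closed and convex, and it contains $\mathcal F$.

A two-weight fit moves its target $v$ by a multiple of $Y$ on labeled points and by a multiple of $P\pi v-b$ on unlabeled points. The two multiples are determined by the weights, $u(v)$ and $\|P\pi v-b\|_m$. So, given $b$, one product with $P$ simulates the fit.

Suppose $Py=b$ for some $y\in V_0$ with $\|y\|_\infty\le h$. Then $\min\Phi=1$. By Cauchy–Schwarz and $\lambda\ge\kappa$, every $\varepsilon$-optimal pair satisfies
$$\|P\pi f-b\|_m\le\|f-g\|_m+2\|Y-g\|_n\le\sqrt{5\varepsilon/\kappa}\le\theta/2.\tag{4}$$

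**Step 3. A rank test.** Let $P$ be as in Lemma A.3, acting on $V$. Start from the residual $b=P\xi$, with $\xi$ standard Gaussian on $V$. A *trial* does the following.

1. Draw a uniform orthogonal map $O$ of $V_0$, extended by the identity to $V$.
2. Run the procedure on $\mathcal G(O^\top PO,\ \theta O^\top b/\|b\|_m)$, obtaining $f$.
3. Replace $b$ by $b-(\|b\|_m/\theta)PO\pi f$ if this at least halves its norm.

A trial uses at most $T+1$ products. The test runs up to $C\log k$ trials and accepts as soon as $\|b\|_m<0.01$.

Suppose $P$ has rank $k+1$. The residual stays in $P\xi+PV_0$, and $PV_0$ is a proper subspace of the range of $P$. So $\|b\|_m$ is always at least the absolute value of one standard normal variable. The test accepts with probability below $0.01$.

Suppose $P$ has rank $k$. Represent its range as the column span of a $2k\times k$ standard Gaussian matrix $G$, and let $G_0$ be the square block corresponding to $V_0$. For $y\in V_0$,
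$$\|Py\|_m\ge\frac{\sigma_{\min}(G_0)}{\|G\|}\,\|y\|_m .$$
With probability at least $0.99$, we have $\sigma_{\min}(G_0)\ge c/\sqrt k$ (Edelman, 1988) and $\|G\|\le C\sqrt k$. On this event $P$ maps $V_0$ onto its range, and the system posed in each trial has a solution in $V_0$ of norm at most $Ck\theta$.

Because of $O$, the direction of this solution is uniform in $V_0$. Each of $x_1,\dots,x_k$ carries at least a fraction $1/(2k)$ of the unlabeled points. So with probability at least $0.99$, the solution has supremum norm at most $Ck\theta\sqrt{\log k}$, which is at most $h$ when $c_2$ is small.

By (4), each trial then halves the residual with conditional probability at least $0.6$. Also $\|P\xi\|_m^2\le100k$ with probability at least $0.99$. For $C$ large, the test therefore accepts with probability at least $0.9$.

Lemma A.3 now forces $1+C(T+1)\log k>k/100$. Hence $T\ge c\,k_\star/\log^{3/2}k_\star$. $\square$
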